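# Minimax Sup-Norm Error under Proportional Asymptotics: Exact Constants for Arbitrary Covariances and Signal Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic minimax $\ell_\infty$ risk in Gaussian linear regression when the dimension is proportional to the sample size. For any known covariance $\Sigma$ and any bounded signal class, enlarged by a vanishing radius, the squared sup-norm risk is the product of two factors. One is the minimax prediction risk of the class, and the other is $\mathbb E\|\Sigma^{-1/2}Z\|_\infty^2/n$. No condition is placed on the eigenvalues of $\Sigma$, and the class need not be sparse, convex or symmetric. For Euclidean balls no enlargement is needed, and the prediction risk solves a scalar equation. For isotropic designs we also find the minimax constant when the size and number of the large coordinates are restricted. This constant has three phase transitions and is attained by a coordinatewise transform of ridge regression.

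## 1 Introduction

Consider the linear model

$$Y_i=X_i^\top\beta+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$

with $X_i\in\mathbb R^p$ and $p/n\to\gamma\in(0,\infty)$. Without sparsity, $\beta$ cannot be estimated consistently in $\ell_2$. It can nevertheless be estimated consistently in $\ell_\infty$, the norm relevant to simultaneous inference. Liu, Mukherjee, Mukherjee and Wang [11] computed the limiting $\ell_\infty$ errors of ridge regression, least squares, the null estimator and a method-of-moments estimator. They showed that the ranking of these estimators depends on the size and number of the large coordinates of $\beta$.

Their work leaves two questions open. The first is the smallest constant that any estimator can attain. The second is the effect of a general covariance at the noise scale, where the error involves the maximum of arbitrarily correlated Gaussian variables. This paper answers both through the relation

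$$\text{minimax squared sup-norm risk}\ \sim\ \text{minimax prediction risk}\times\frac{\mathbb E\|\Sigma^{-1/2}Z\|_\infty^2}{n}.\tag{1.1}$$

In fixed dimension, the same formula holds with $\sigma^2$ as the first factor. In proportional dimension, the part of the signal that cannot be learned in $\ell_2$ acts as additional Gaussian noise. No structure in the signal class allows an estimator to do better.

Several earlier results point toward the upper bound in (1.1). Coordinates of debiased convex estimators have variance proportional to the prediction error of the initial fit [2, 10], as do cross-fitted regression adjustments in randomized experiments [18]. Exact minimax constants are known for $\ell_2$ loss on a ball [9], and sharp quadratic risk bounds are known for ellipsoids [14]. Sup-norm rates under sparsity are studied in [19]. To our knowledge, an exact minimax sup-norm constant in this regime was not known even for $\Sigma=\mathbf I_p$ and a Euclidean ball. Our contributions are as follows.

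1. We prove (1.1) for every covariance and every bounded signal class (Theorem 3.1).
2. We evaluate the constant for Euclidean balls under anisotropic designs (Corollary 3.2). In the isotropic case, the moment and least squares estimators are never minimax.
3. We obtain the minimax phase diagram for the weak-signal classes suggested by [11] (Theorem 3.3).
4. We develop a lower-bound method that allows an arbitrary bounded prior on the nuisance coordinates while $p^{1-\eta}$ other coordinates are estimated simultaneously.

## 2 Problem Formulation and Preliminaries

**Assumption 1.** The covariates $X_i\overset{\rm iid}\sim\mathcal N(0,\Sigma)$ are independent of the errors $\varepsilon_i\overset{\rm iid}\sim\mathcal N(0,1)$. The positive definite matrix $\Sigma=\Sigma_n$ and the constant $\sigma>0$ are known, and $p/n\to\gamma\in(0,\infty)$.

Some knowledge of $\Sigma$ is necessary. If $\gamma>1$ and only bounds on its spectrum are given, even one linear functional cannot be estimated at rate $n^{-1/2}$ [12].

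Write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $r_n=\sqrt{2\log p/n}$. The design matrix and response vector are $\mathbf X$ and $\mathbf y$, and $Z$ is a standard Gaussian vector. Constants $c,C$ do not depend on $n$.

### 2.1 Risks

For $\Theta\subset\mathbb R^p$, define

$$\mathcal R_n(\Theta)=\inf_{\widehat\beta}\sup_{\beta\in\Theta}\mathbb E\|\widehat\beta-\beta\|_\infty^2,\qquad \mathcal P_N(\Theta)=\sigma^2+\inf_b\sup_{\beta\in\Theta}\mathbb E\|b-\beta\|_\Sigma^2 .$$

Here $\widehat\beta$ uses $n$ observations and $b$ uses $N$ observations, in the same dimension $p$. Thus $\mathcal P_N$ is the minimax mean squared error for predicting a new response. Put

$$\omega^2=\omega_n^2=\mathbb E\|\Sigma^{-1/2}Z\|_\infty^2 .$$

### 2.2 Comparison criterion

An arbitrary class may fix some coordinates exactly, so (1.1) cannot hold for every class as it stands. As in local asymptotic minimax theory, we compare estimators over a shrinking neighborhood.

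**Assumption 2.** The sets $\Theta_n$ are nonempty and $\sup_{\beta\in\Theta_n}\|\beta\|_\Sigma\le M$ for a constant $M$. The radii $\delta_n$ satisfy $\delta_n\to0$ and $\log(1/\delta_n)=o(\log n)$. We write

$$\Theta_n^+=\{\beta+h:\ \beta\in\Theta_n,\ \|h\|_\Sigma\le\delta_n\}.$$

## 3 Theoretical Analysis

### 3.1 Arbitrary Covariances and Signal Classes

**Theorem 3.1 (Sup-norm risk and prediction risk).** *Under Assumptions 1 and 2, for every fixed $\kappa\in(0,1)$,*

$$\mathcal P_{\lceil(1+\kappa)n\rceil}(\Theta_n)-o(1)\ \le\ \frac{n\,\mathcal R_n(\Theta_n^+)}{\omega_n^2}\ \le\ \mathcal P_{\lfloor(1-\kappa)n\rfloor}(\Theta_n)+o(1).$$

*In particular, suppose that $\mathcal P_{\lfloor xn\rfloor}(\Theta_n)\to v(x)$ for $x$ near $1$, with $v$ continuous at $1$. Then $\mathcal R_n(\Theta_n^+)\sim v(1)\,\omega_n^2/n$.*

The margin $\kappa$ accommodates classes whose prediction risk jumps at a critical sample size. The theorem does not require $\|\Sigma^{-1/2}Z\|_\infty$ to concentrate or to have a limit law. The factor $\omega_n$ can be computed by simulation from $\Sigma$ alone.

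**Remark 1 (Other contrasts).** The proof applies to any collection of at most $p$ functionals $a_j^\top\beta$, with $\omega_n^2=\mathbb E\max_j(a_j^\top\Sigma^{-1/2}Z)^2$. For one functional, it identifies $v(1)\,a^\top\Sigma^{-1}a$ as the efficient variance over $\Theta_n^+$, whether or not $\beta$ can be estimated consistently.

For balls, the enlargement can be removed and the prediction risk evaluated. Let $\tau_*^2$ be the positive solution of

$$\tau_*^2=\sigma^2+\frac{B\gamma\tau_*^2}{B+\gamma\tau_*^2}.\tag{3.1}$$

**Corollary 3.2 (Balls).** *Let Assumption 1 hold and fix $B>0$.*

*(a) For every sequence $\Sigma_n$, we have $\mathcal R_n(\{\|\beta\|_\Sigma^2\le B\})\sim\tau_*^2\omega_n^2/n$.*

*(b) Suppose the eigenvalues $\lambda_i$ of $\Sigma_n$ are bounded away from $0$ and $\infty$. Then $\mathcal R_n(\{\|\beta\|^2\le B\})\sim v_n\omega_n^2/n$, where $v_n$ is the unique positive solution of*

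$$v=\sigma^2+\max\Big\{\frac1n\sum_{i=1}^p\frac{vg_i}{v+g_i}:\ g_i\ge0,\ \sum_{i=1}^p\frac{g_i}{\lambda_i}\le nB\Big\}.$$

The maximization in (b) is Pinsker's problem [15] at a self-consistent noise level.

For $\Sigma=\mathbf I_p$, the minimax error is $\tau_*r_n(1+o(1))$. Equation (3.1) gives $\tau_*^2<\sigma^2+B$ and, when $\gamma<1$, $\tau_*^2<\sigma^2/(1-\gamma)$. These two bounds are the squared constants found in [11] for the moment and least squares estimators. For example, when $\gamma=\sigma=1$ and $B=10$, we have $\tau_*^2\approx3.70$, against $11$ for the moment estimator.

Part (a) also covers long-range dependence. Suppose $\Sigma^{-1}$ is the Green function of simple random walk killed outside a $\sqrt p\times\sqrt p$ box. Then $\Sigma^{-1/2}Z$ is the discrete Gaussian free field and $\omega_n^2\sim(2/\pi)\log^2p$ by [3]. The minimax risk is therefore asymptotic to $2\tau_*^2\log^2p/(\pi n)$.

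**Proof technique.** For the upper bound, we turn a minimax predictor into one that tolerates small perturbations of the model. We then debias it, leaving out blocks of rows and blocks of directions at the same time.

For the lower bound, we show that $p^{1-\eta}$ coordinates carry almost all of any Gaussian maximum. Estimating these coordinates is no easier than estimating the shifts added to a few extra responses. The covariates of the extra rows may carry much information about their residual vector. By rotational symmetry, however, very little of it concerns any one direction along the sphere. As a result, they cannot be used to correct the largest error.

### 3.2 Weak Signal Regime

Now let $\Sigma=\mathbf I_p$. Bounds on individual coordinates are lost when a class is enlarged, so they need a separate result. Fix $a\in(0,\infty]$ and $\rho\in[0,1]$. Let $b_n\to\infty$ with $b_n=o(\sqrt{\log p})$, and let $s_n\to\infty$ with $\log s_n/\log p\to\rho$. Following the parametrization of [11], set

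$$\Theta_n(B,a,\rho)=\big\{\beta:\ \|\beta\|^2\le B,\ \ \|\beta\|_\infty\le ar_n,\ \ \#\{j:\sqrt n|\beta_j|>b_n\}\le s_n\big\}.$$

**Theorem 3.3 (Minimax phase diagram).** *Under Assumption 1 with $\Sigma=\mathbf I_p$,*

$$\frac{\mathcal R_n(\Theta_n(B,a,\rho))^{1/2}}{r_n}\longrightarrow\begin{cases}a,& a\le\tau_*\sqrt\rho,\\ \tau_*\sqrt\rho,&\tau_*\sqrt\rho\le a\le2\tau_*\sqrt\rho,\\ a/2,&2\tau_*\sqrt\rho\le a\le\tau_*(1+\sqrt\rho),\\ \tau_*(1+\sqrt\rho)/2,&a\ge\tau_*(1+\sqrt\rho).\end{cases}$$

*The limit is attained by applying a scalar function to each coordinate of one ridge estimator.*

The null estimator is thus minimax exactly in the first phase. In the second phase, the error comes from noise on the large coordinates. In the last two, it comes from confusing a large coordinate with a small one. The last transition is the exact support recovery boundary of the Gaussian sequence model [5], at noise level $\tau_*$.

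## 4 Conclusion

Under proportional asymptotics, the local minimax sup-norm risk depends on the signal class only through its prediction risk. Any exact result for prediction risk therefore yields an exact result in sup-norm.

The results are first-order, and the proofs use Gaussian designs throughout. The estimator for a general class requires exponential computation, whereas the estimator in Theorem 3.3 costs one ridge fit. Non-Gaussian designs and an anisotropic version of the phase diagram remain open.

## A Proof of Theorem 3.1

Replace $X_i$ by $\Sigma^{-1/2}X_i$ and $\beta$ by $\Sigma^{1/2}\beta$. The design is now isotropic, and $\Theta_n$ lies in the ball of radius $M$. The targets are $\langle t_j,\beta\rangle$, where $t_j=\Sigma^{-1/2}e_j$. Nothing about the vectors $t_j$ will be used except their number.

Write $\|x\|_T=\max_j|\langle t_j,x\rangle|$ and $L=\lceil\log p\rceil$. Then $\|t_j\|\le\omega$ and $\mathbb E\|Z\|_T^q\le C_q\omega^q$ for every $q$. We use Gaussian and spherical concentration, the Gaussian Poincaré inequality and Sudakov's inequality in their standard forms [4].

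The following three lemmas are proved in Appendix D. The first is a variant of the blowing-up method [1].

**Lemma 1 (Amplification).** *Let $N\asymp n$, and let $\delta\to0$ with $\delta\ge1/\log n$. Given a list of at most $e^{\delta n}$ nonrandomized estimators based on $N$ observations, there is a randomized estimator $b^+$, based on $N+\lceil\delta^{1/4}n\rceil$ observations, with the following property.*

*Suppose that $\|\beta_0\|$ and $R$ are bounded and that some $b$ in the list satisfies $\mathbb P_{\beta_0}(\|b-\beta_0\|^2\le R)\ge c$. Suppose also that the data have coefficient $\beta$ and noise level $\sigma'$, with $\|\beta-\beta_0\|+|\sigma'-\sigma|\le\delta$. Then*

$$\mathbb P\big(\|b^+-\beta\|^2>R+C\delta^{1/8}\big)\le C/n.$$

The second is related to the multiple-peaks phenomenon [6] and to sparsification of Gaussian suprema [7].

**Lemma 2 (A subset carrying the maximum).** *Fix $\eta\in(0,1/8)$. There is $S\subset[p]$ with $|S|\le2p^{1-\eta}$ and*

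$$\mathbb E\max_{j\in S}\langle t_j,Z\rangle^2\ge(1-8\eta-o(1))\,\omega^2 .$$

For the third, let $m=\lceil2p^{1-\eta}\rceil$. Draw $\beta_0\in\mathbb R^{p-m}$ from any prior $\Pi$ supported in a ball of fixed radius, and draw $\theta\in\mathbb R^m$ independently. The *shifted experiment* has $k\ge n$ ordinary observations with coefficient $\beta_0$, which generate a $\sigma$-field $\mathcal F$. It also has $m$ further observations

$$(\mathbf U,\ \mathbf U\beta_0+\sigma\varepsilon+\theta),$$

where $\mathbf U$ is standard Gaussian. Set

$$\bar\beta=\mathbb E[\beta_0\mid\mathcal F],\qquad w=\mathbf U(\beta_0-\bar\beta)+\sigma\varepsilon,\qquad z=\theta+w .$$

The data are equivalent to $(\mathcal F,\mathbf U,z)$. Given $\mathcal F$ and $\beta_0$, the entries of $w$ are independent $\mathcal N(0,\sigma^2+\|\beta_0-\bar\beta\|^2)$. Let $Q_w$ be the law of $\mathbf U$ given $(\mathcal F,w)$.

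**Lemma 3 (Shifted experiment).**

*(a) The regression experiment with $n$ observations and coefficient $\big(\theta/((1+\eta)\sqrt n),\beta_0\big)$ can be simulated from the shifted experiment on an event of probability $1-o(1)$. This event is independent of the parameters and of the shifted data.*

*(b) One can choose $k\in[n,(1+\eta)n]$ and a function $I=I(\mathcal F,\|w\|)$, with $\mathbb EI\le C(m/n)^{1/20}$, such that*

$$\mathrm{TV}(Q_w,Q_{w'})\le\sqrt I\,\|w-w'\|\qquad\text{whenever }\|w\|=\|w'\|.$$

### A.1 Upper bound

Fix $\eta>0$. Put $N=\lfloor(1-\kappa)n\rfloor$, $\tau^2=\mathcal P_N(\Theta_n)+3\eta$ and $K=\lceil\log L\rceil$. Take a nonrandomized estimator $b$ whose maximal prediction risk is at most $\mathcal P_N+\eta$. By Markov's inequality,

$$\inf_{\beta_0\in\Theta_n}\mathbb P_{\beta_0}\big(\sigma^2+\|b-\beta_0\|^2\le\mathcal P_N+2\eta\big)\ge c .$$

All bounds below are uniform over $\beta\in\Theta_n^+$.

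**Step I: subspaces.** By Sudakov's inequality, $\{t_j\}$ has an $s$-net of size at most $\sqrt p$, where $s=C\omega/\sqrt L$. Let $V_0$ be a subspace of dimension $\lceil\sqrt p\rceil$ containing this net. Split $[p]$ into nearly equal blocks $J_1,\dots,J_K$. Let $V_l$ be spanned by the projections of $\{t_j:j\in J_l\}$ onto $V_0^\perp$.

Denote the projection onto $V_l$ by $P_l$, and put $H_l=P_0+P_l$ for $l\ge1$. For $j\in J_l$ we have $H_lt_j=t_j$ and $\|P_lt_j\|\le s$.

**Step II: a preliminary estimate.** Reserve $n_0=\lceil n/\sqrt K\rceil$ rows $(\mathbf X_0,\mathbf y_0)$ and set $\widetilde\beta=\mathbf X_0^\top\mathbf y_0/n_0$. Split the covariates along a unit vector $u$ parallel to $\beta$ and its orthogonal complement. This gives

$$\widetilde\beta-\beta=\frac{\|\mathbf y_0\|}{n_0}(Z+\zeta u),$$

where $\zeta$ has bounded moments of every order.

For $0\le l\le K$, let $\Delta_l=P_l(\beta-\widetilde\beta)$ and $u_l=\Delta_l/\|\Delta_l\|$, with $u_l=0$ if $V_l=\{0\}$. We have $\dim V_l\le2p/K$, $\|P_0Z\|\approx p^{1/4}$ and $\mathbb E\|P_0Z\|_T\le\omega$. Hence, outside an event of probability $O(K/n)$,

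$$\max_l\|\Delta_l\|\le CK^{-1/4},\qquad\|u_0\|_T\le p^{-1/8}\omega .\tag{A.1}$$

In addition, $\|u_0\|_T\le\omega$ always, and each $\|\Delta_l\|$ has bounded moments.

**Step III: residuals.** Let $(\mathbf X,\mathbf y)$ denote the remaining $n_1=n-n_0$ rows, and let $\widetilde{\mathbf X}$ be an independent copy of $\mathbf X$. For $l\ge1$, form

$$\mathbf X^{(l)}=\mathbf X(\mathbf I-H_l)+\widetilde{\mathbf X}H_l,\qquad\mathbf y^{(l)}=\mathbf y-(\mathbf X-\widetilde{\mathbf X})H_l\widetilde\beta .$$

Given $\widetilde\beta$, this is an isotropic regression with coefficient $\beta-\Delta_0-\Delta_l$ and noise variance $\sigma^2+\|\Delta_0+\Delta_l\|^2$.

Split its rows into $K$ nearly equal folds. Apply Lemma 1 to the rows outside fold $k$, with the list $\{b\}$ and $\delta=\delta_n+K^{-1/5}$. Project the result onto the ball of radius $M+1$ and call it $b_{lk}$. On fold $k$, define

$$\begin{aligned}\mathbf r_l&=\mathbf y-\mathbf XH_l\widetilde\beta-\mathbf X(\mathbf I-H_l)b_{lk}\\&=\mathbf X(\Delta_0+\Delta_l)+\mathbf X(\mathbf I-H_l)(\beta-b_{lk})+\sigma\varepsilon .\end{aligned}$$

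Put $\mathbf r_0=\mathbf r_1$ and $\tau_l=\sqrt n\|\mathbf r_l\|/n_1$. Given $\widetilde\beta$ and $b_{lk}$, the entries of $\mathbf r_l$ on fold $k$ are independent centered Gaussians. Lemma 1, (A.1) and chi-square concentration show that the event $E=\{\max_l\tau_l\le\tau\}$ satisfies $\mathbb P(E^c)=O(K^2/n)$.

**Step IV: a Gaussian representation.** For $j\in J_l$, estimate $\langle t_j,\beta\rangle$ by

$$\widehat\psi_j=\big\langle t_j,\ \widetilde\beta+(P_0\mathbf X^\top\mathbf r_0+P_l\mathbf X^\top\mathbf r_l)/n_1\big\rangle .$$

Condition on $\widetilde\beta$. For $0\le l\le K$, the vector $\mathbf r_l$ depends on $\mathbf XP_l$ only through $\mathbf Xu_l$. Consequently,

$$(P_l-u_lu_l^\top)\mathbf X^\top\mathbf r_l=\|\mathbf r_l\|(P_l-u_lu_l^\top)Z_l ,$$

where $Z_l$ is standard Gaussian and independent of $\mathbf r_l$. Here the unused components of $Z_l$ are filled in with fresh Gaussian variables. No residual, and none of $Z_1,\dots,Z_K$, depends on $\mathbf X(P_0-u_0u_0^\top)$. Thus $Z_0$ is independent of all of them jointly.

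Adding the component along $u_l$ gives

$$\sqrt n\,(P_l\mathbf X^\top\mathbf r_l/n_1-\Delta_l)=\tau_lP_lZ_l+\zeta_lu_l,\qquad(\mathbb E\zeta_l^4)^{1/4}\le C\sqrt K .$$

To check the moment bound, write $\xi=\mathbf Xu_l$ and $\mathbf r_l=\|\Delta_l\|\xi+\mathbf r'$. Then

$$\zeta_l=\sqrt n\big\{(\|\xi\|^2/n_1-1)\|\Delta_l\|+\xi^\top\mathbf r'/n_1\big\}-\tau_l\langle u_l,Z_l\rangle .$$

On each fold, $\xi$ is independent of $\mathbf r'$, so that fold's contribution to $\xi^\top\mathbf r'$ has $L^4$ norm $O(\sqrt{n/K})$. Summing over the folds gives the bound.

The terms $\zeta_lu_l$ change $\sqrt n\max_j|\widehat\psi_j-\langle t_j,\beta\rangle|$ by at most $|\zeta_0|\|u_0\|_T+s\sum_{l\ge1}|\zeta_l|$. This has $L^2$ norm $o(\omega)$, by (A.1) and $K^3=o(L)$.

**Step V: the maximum.** It remains to bound

$$\max_{l\ge1}\max_{j\in J_l}|\langle t_j,\tau_0P_0Z_0+\tau_lP_lZ_l\rangle| .$$

Its $L^4$ norm is $O(K\omega)$, so its $L^2$ norm on $E^c$ is $o(\omega)$. After integrating over $Z_0$, its square is an even convex function of $\tau_0$. On $E$ we may therefore replace $\tau_0$ by $\tau$.

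Let $W_l$ be the resulting maximum over $J_l$. Given $(Z_0,\tau_l)$ with $\tau_l\le\tau$, the Poincaré inequality bounds the variance of $W_l$ by $\tau^2s^2$. By the same convexity argument, its conditional mean is at most $\tau F(Z_0)$, where

$$F(x)=\mathbb E\|P_0x+(\mathbf I-P_0)Z\|_T .$$

Jensen's inequality gives $\mathbb EF(Z_0)^2\le\omega^2$. Hence the $L^2$ norm of $\mathbb 1_E\max_lW_l$ is at most $\tau\omega+\tau s\sqrt K=(\tau+o(1))\omega$. Letting $\eta\downarrow0$ proves the upper bound.

### A.2 Lower bound

Fix $0<\eta<\min(\kappa/2,1/8)$. Take $S$ from Lemma 2 and an $m$-dimensional subspace $V$ containing $\{t_j:j\in S\}$. After a rotation, $V$ consists of the first $m$ coordinates.

**Step I: the nuisance prior.** Take a $1/n$-net of the radius-$M$ ball in $V$, of size $e^{O(m\log n)}$. For each net point $v$, let $\Theta_v$ be a finite $1/n$-net of

$$\{P_{V^\perp}\beta:\ \beta\in\Theta_n,\ \|P_V\beta-v\|\le1/n\}.$$

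Let $R$ be the largest minimax squared $\ell_2$ risk among the nonempty sets $\Theta_v$, at sample size $\lfloor(1+\eta)n\rfloor$.

For each $v$, apply a nearly minimax estimator for $\Theta_v$ to $\mathbf y-\mathbf Xv$, and add $v$ to the result. Every $\beta\in\Theta_n$ lies within $2/n$ of some $v+\Theta_v$. Markov's inequality and Lemma 1 with $\delta=1/\log n$, followed by projection onto the radius-$M$ ball, give

$$\mathcal P_{\lceil(1+\kappa)n\rceil}(\Theta_n)\le\sigma^2+R+o(1).$$

Choose $v$ attaining $R$, and let $\Pi$ be a least favorable prior on the finite set $\Theta_v$. With $k$ from Lemma 3,

$$\sigma^2+\mathbb E\|\beta_0-\bar\beta\|^2\ge\mathcal P_{\lceil(1+\kappa)n\rceil}(\Theta_n)-o(1).\tag{A.2}$$

**Step II: reduction to the shifted experiment.** Draw $\beta_0\sim\Pi$ and $\theta\sim\mathcal N(0,L^2\mathbf I_m)$, and put

$$\beta=v+\beta_0+\frac{\theta}{(1+\eta)\sqrt n}.$$

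Since $L\sqrt{m/n}=o(\delta_n)$, we have $\beta\in\Theta_n^+$ except with probability $e^{-cm}$. Clipping the $j$th estimate at $\pm(M+1)\|t_j\|$ does not increase its loss on $\Theta_n^+$. After clipping, the exceptional event contributes $o(\omega^2/n)$ to the Bayes risk.

Lemma 3(a) now gives

$$n\mathcal R_n(\Theta_n^+)\ge\frac{1-o(1)}{(1+\eta)^2}\inf_h\mathbb E\max_{j\in S}\big(\langle t_j,w\rangle+h_j\big)^2-o(\omega^2).\tag{A.3}$$

Here $h$ ranges over functions of $(\mathcal F,\mathbf U,z)$ and independent randomness. We have written an arbitrary estimate of $\langle t_j,\theta\rangle$ as $\langle t_j,z\rangle+h_j$.

**Step III: the largest error cannot be corrected.** Fix a large constant $A$. Let $\bar h_j$ be $h_j$ clipped to $[-A\omega,A\omega]$, and put $\phi_j(w)=\mathbb E[\bar h_j\mid\mathcal F,w]$.

Given $(\mathcal F,w)$, the pair $(\mathbf U,z)$ has law $Q_w\otimes\mathcal N(w,L^2\mathbf I_m)$. By Lemma 3(b), $\phi_j$ is Lipschitz on each centered sphere with constant $2A\omega(\sqrt I+1/L)$. Let $\bar\phi_j$ be its average over the sphere of radius $\|w\|$. Given $(\mathcal F,\|w\|)$, the vector $w$ is uniform on that sphere. Spherical concentration and a union bound yield

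$$\mathbb E\max_{j\in S}|\phi_j(w)-\bar\phi_j|\le CA\omega\,\mathbb E\Big[(\sqrt I+1/L)\,\|w\|\sqrt{L/m}\Big]=o(\omega).\tag{A.4}$$

Let $J$ be the first index in $S$ maximizing $|\langle t_j,w\rangle|$, and put $x=\langle t_J,w\rangle$. On $\{|x|\le A\omega\}$,

$$(x+h_J)^2\ge(x+\bar h_J)^2\ge x^2+2x\bar h_J .$$

The map $w\mapsto-w$ preserves $J$ and every $\bar\phi_j$, and reverses the sign of $x$. Hence $\mathbb E[x\bar\phi_J\mathbb 1\{|x|\le A\omega\}]=0$. By (A.4), the cross term has expectation $o(\omega^2)$ on this event.

Since $\mathbb Ex^4\le C\omega^4$, the infimum in (A.3) is at least $\mathbb Ex^2-C\omega^2/A^2-o(\omega^2)$. Finally,

$$\mathbb Ex^2=\big(\sigma^2+\mathbb E\|\beta_0-\bar\beta\|^2\big)\,\mathbb E\max_{j\in S}\langle t_j,Z\rangle^2 .$$

Apply (A.2) and Lemma 2, and then let $A\to\infty$ and $\eta\downarrow0$. ∎

## B Proof of Corollary 3.2

After whitening and rotating, the class in (b) is the ellipsoid $\{\sum_i\beta_i^2/\lambda_i\le B\}$. The class in (a) is the same ellipsoid with every $\lambda_i=1$. We compute $\mathcal P_N$ for $N\asymp n$.

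For $g\in[0,\infty)^p$, let $v(g)$ be the positive solution of

$$v=\sigma^2+\frac1n\sum_i\frac{vg_i}{v+(N/n)g_i}.\tag{B.1}$$

After division by $v$, the right side has derivative at most $-\sigma^2/v^2$. This gives uniqueness. It also shows that, when $\sum_ig_i=O(n)$, the solution is stable under small perturbations of the equation.

**Gaussian priors.** Suppose that $\max_ig_i$ is bounded, and write $G=\mathrm{diag}(g)$. Under the prior $\mathcal N(0,G/n)$, the posterior is Gaussian with covariance $\Gamma\preceq G/n$. The Marchenko–Pastur equation [17], applied along subsequences, states that

$$N^{-1}\mathrm{tr}(\sigma^2\mathbf I+\mathbf XG\mathbf X^\top/n)^{-1}-1/v(g)\xrightarrow{p}0 .$$

The $i$th diagonal entry of this inverse is $(\sigma^2+X_i^\top\Gamma_{-i}X_i)^{-1}$, where $\Gamma_{-i}$ is computed without row $i$. The quadratic form concentrates around $\mathrm{tr}\,\Gamma_{-i}=\mathrm{tr}\,\Gamma+O(1/n)$. Therefore

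$$\sigma^2+\mathrm{tr}\,\Gamma-v(g)\longrightarrow0\quad\text{in probability and in mean.}\tag{B.2}$$

Call $g$ feasible if $\sum_ig_i/\lambda_i\le nB$. For any $A>0$, a feasible $g$ has at most $Cn/A$ entries above $A$. Setting those entries to zero changes $v(g)$ by $O(1/A)$.

**Lower bound on $\mathcal P_N$.** Truncate a feasible $g$ in this way and multiply it by $1-\eta$. The corresponding Gaussian prior lies in the ellipsoid with probability tending to one. Estimators may be taken bounded, so (B.2) gives $\mathcal P_N\ge\sup_gv(g)-o(1)$, the supremum being over feasible $g$.

**Upper bound on $\mathcal P_N$.** By the minimax theorem, it suffices to bound the Bayes risk of an arbitrary prior on the ellipsoid. The vector $g_i=n\mathbb E\beta_i^2$ is feasible.

Project out the columns with $g_i>A$, at a cost of $O(n/A)$ observations. Estimate the other coefficients by the Gaussian posterior mean. This estimator is linear in $\mathbf y$. By sign symmetry of the columns, its risk depends on the prior only through $g$, and so equals the Gaussian Bayes risk.

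Estimate the removed coefficients by least squares on the residuals. This uses only the discarded observations and adds $O(1/A)$ to the risk. Thus $\mathcal P_N\le\sup_gv(g)+o(1)$.

**Conclusion.** At $N=n$ the supremum is $v_n$. In case (a), concavity gives the maximizer $g_i=nB/p$, so $v_n\to\tau_*^2$. The supremum is equicontinuous in $N/n$ and $B$. In both cases, the class with bound $B$ contains the enlargement of the class with bound $(1-\eta)B$ for large $n$. Theorem 3.1 completes the proof. ∎

## C Proof of Theorem 3.3

Put $\ell=\sqrt{2\log p}$. The claimed limit equals

$$\max\Big\{\min(a,\tau_*\sqrt\rho),\ \tfrac12\min\big(a,\tau_*(1+\sqrt\rho)\big)\Big\}.$$

### C.1 Upper bound

Let $\widehat\Sigma=\mathbf X^\top\mathbf X/n$ and $\lambda=p\sigma^2/(nB)$. Define

$$\widehat\beta_\lambda=(\widehat\Sigma+\lambda\mathbf I)^{-1}\mathbf X^\top\mathbf y/n,\qquad\alpha=p^{-1}\mathbb E\,\mathrm{tr}\,\widehat\Sigma(\widehat\Sigma+\lambda\mathbf I)^{-1}.$$

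The error $D=\widehat\beta_\lambda/\alpha-\beta$ has mean zero, and $\mathbb E\|D\|^2$ is an increasing affine function of $\|\beta\|^2$. Its value at $\|\beta\|^2=B$ therefore equals its average under the prior $\mathcal N(0,B\mathbf I/p)$.

Under that prior, $\widehat\beta_\lambda$ is the posterior mean, so $\mathbb E\|\widehat\beta_\lambda\|^2=\mathbb E\langle\widehat\beta_\lambda,\beta\rangle=\alpha B$. By (B.2), $(1-\alpha)B\to\tau_*^2-\sigma^2$. Hence, by (3.1),

$$\sup_{\|\beta\|^2\le B}\mathbb E\|D\|^2=B/\alpha-B\longrightarrow\gamma\tau_*^2 .$$

As a function of $(\mathbf X,\varepsilon)$, $D$ has derivative of operator norm at most $Cn^{-1/2}(1+\|\varepsilon\|/\sqrt n)$. By Gaussian concentration, both $\|D\|$ and the component of $D$ along $\beta$ fluctuate by $O(n^{-1/2})$ in $L^4$. The remaining component has a uniformly distributed direction in $\beta^\perp$.

Fix $t>\tau_*$ and $\eta>0$. It follows that, with probability tending to one uniformly over the class, $|D_j|\le tr_n-b_n/\sqrt n$ for all $j$. On the at most $s_n$ large coordinates, we also have $|D_j|\le(t\sqrt\rho+\eta)r_n$.

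For $x=\widehat\beta_{\lambda,j}/(\alpha r_n)$, form the set

$$\{u\in[-a,a]:|x-u|\le t\sqrt\rho+\eta\},$$

and add the point $0$ if $|x|\le t$. Estimate $\beta_j/r_n$ by the midpoint of its convex hull, or by $x$ if the set is empty.

On the event above, $\beta_j/r_n$ is within $b_n/\ell=o(1)$ of this set. The diameter of the set is at most

$$\max\big\{2\min(a,t\sqrt\rho+\eta),\ \min(a,t(1+\sqrt\rho)+\eta)\big\}.$$

The estimate is always within a constant of $x$, and $\mathbb E\|D\|_\infty^4=O(r_n^4)$. The exceptional event is therefore negligible. Let $t\downarrow\tau_*$ and $\eta\downarrow0$.

### C.2 Lower bound

Fix $t<\tau_*$, and make one of the following two choices:

1. $0<x<\min(a,t(1+\sqrt\rho))$, with $(u,u')=(0,x\ell)$ and $y_0=x\ell/(1+\sqrt\rho)$.
2. $0<x<\min(a,t\sqrt\rho)$, with $(u,u')=(-x\ell,x\ell)$ and $y_0=0$.

We use the shifted experiment, with $\eta$ sufficiently small.

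**Step I: the nuisance prior.** Draw $\beta^G\sim\mathcal N(0,(1-\eta)B\,\mathbf I_{p-m}/p)$ and clip its coordinates at $\pm b_n/\sqrt n$. Replace the result by zero if its squared norm exceeds $(1-\eta/2)B$. Call this vector $\beta_0$. Since $b_n\to\infty$, we have $\|\beta_0-\beta^G\|\xrightarrow{p}0$. We claim that

$$\mathbb P\big(\sigma^2+\|\beta_0-\bar\beta\|^2\ge t^2\big)\to1.\tag{C.1}$$

Suppose not. Along a subsequence, there is then a set of $\beta_0$ with prior mass at least $c$ on which $\|\bar\beta-\beta_0\|^2\le t^2-\sigma^2$ with probability at least $c$. By Lemma 1, some estimator based on $(1+2\eta)n$ observations with coefficient $\beta^G$ has squared error at most $t^2-\sigma^2+o(1)$ with probability at least $c/2$.

The posterior of $\beta^G$ is Gaussian, with $\|\Gamma\|_{\rm op}=O(1/n)$. For small $\eta$, (B.2) shows that $\mathrm{tr}\,\Gamma$ has a limit strictly above $t^2-\sigma^2$. By Anderson's and Chebyshev's inequalities, the largest posterior mass of a ball of the stated radius tends to zero. This contradiction proves (C.1).

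**Step II: the prior on the shifts.** Let $q=\min(s_n,m)/(4m)$. Draw the $\theta_i$ independently from the density $h$ that equals $1-2q$ on $[0,1]$, and equals $q$ on each of $[x\ell,x\ell+1]$ and $[-x\ell,-x\ell+1]$. The coefficient $(\theta/((1+\eta)\sqrt n),\beta_0)$ then belongs to $\Theta_n(B,a,\rho)$ with probability tending to one.

For $\nu\in\{u,u'\}$, say that index $i$ has type $\nu$ if

$$z_i\in[y_0,y_0+\tfrac12],\qquad w_i\in[y_0-\nu-\tfrac12,\ y_0-\nu].$$

This forces $\theta_i\in[\nu,\nu+1]$, where $h$ takes a constant value $h_\nu$. Given $(\mathcal F,\beta_0)$ on the event in (C.1), the number of indices of type $\nu$ is binomial with mean at least

$$c\,mh_\nu\exp\{-(|y_0-\nu|+1)^2/(2t^2)\}.$$

By the strict inequalities on $x$, this tends to infinity for small $\eta$. (When $\rho=0$ and $\nu=u'$, use $y_0=u'$ and $s_n\to\infty$.) Thus both types occur with probability tending to one.

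**Step III: an exchange.** When both types occur, choose one index of each type uniformly and exchange the two entries of $w$, keeping $z$ fixed. Otherwise leave $w$ unchanged. Call the result $w'$, and put $\theta'=z-w'$.

Given $\mathcal F$, the density of $(z,w)$ is a function of $\|w\|$ times $\prod_ih(z_i-w_i)$. The exchange preserves this density and the number of indices of each type, and it is its own inverse. Hence $(\mathcal F,z,w')$ has the same law as $(\mathcal F,z,w)$.

We have $\|w'\|=\|w\|$ and $\|w'-w\|\le C\ell$. By Lemma 3(b), we can couple $\mathbf U\sim Q_w$ and $\mathbf U'\sim Q_{w'}$ so that they agree with probability $1-o(1)$. This gives two copies of the experiment which, with probability $1-o(1)$, have identical data and satisfy

$$\|\theta-\theta'\|_\infty\ge d:=|u-u'|-1 .$$

On that event, the two errors of any estimator sum to at least $d$. Therefore

$$\mathbb E\min(\|\widehat\theta-\theta\|_\infty,d)^2\ge(1-o(1))\,d^2/4 .$$

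The loss is truncated, so the prior mass outside the class contributes only $o(d^2)$. Apply Lemma 3(a), and then let $\eta\downarrow0$, $x$ increase to its upper limit, and $t\uparrow\tau_*$. The two choices give the two terms of the maximum. ∎

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Let $(\mathbf X,\mathbf y)$ be the first $N$ rows, and put $\bar{\mathbf X}=\sqrt{1-\delta^2}\,\mathbf X$. For each $b$ in the list, generate $\lceil e^{\sqrt\delta n}\rceil$ candidates

$$b\big(\bar{\mathbf X}+\delta\mathbf W,\ \mathbf y+\sigma\sqrt\delta\,g\big),$$

using independent standard Gaussian pairs $(\mathbf W,g)$. Let $b^+$ be the candidate with the smallest residual sum of squares on the remaining rows.

For a candidate $b'$, that sum is $\sigma'^2+\|b'-\beta\|^2$ times a chi-square variable with $\lceil\delta^{1/4}n\rceil$ degrees of freedom. With probability $1-O(1/n)$, all of these variables have relative error $O(\delta^{1/8})$. It therefore suffices to find one candidate within $\sqrt R$ of $\beta_0$.

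Let $\mathcal A$ be the set of $(x,e)$ for which $\|b(x,x\beta_0+\sigma e)-\beta_0\|^2\le R$. Its standard Gaussian measure is at least $c$. If the measure is one, every candidate generated from $b$ succeeds. Otherwise, with $\Phi$ the normal distribution function, define

$$\Psi(x,e)=\Phi^{-1}\Big(\mathbb P\big((x+\delta\mathbf W,\ e+\sqrt\delta\,g)\in\mathcal A\big)\Big).$$

By the Neyman–Pearson lemma for Gaussian shifts, $\Psi$ is $1/\delta$-Lipschitz.

Write $\mathbf y=\mathbf X\beta+\sigma'\varepsilon$ and $\bar\varepsilon=\sqrt{1-\delta}\,\varepsilon$. Since $\mathbb E\,\Phi(\Psi(\bar{\mathbf X},\bar\varepsilon))\ge c$, we have $\Psi(\bar{\mathbf X},\bar\varepsilon)\ge\Phi^{-1}(c/2)$ with probability at least $c/2$. Gaussian concentration then gives $\Psi(\bar{\mathbf X},\bar\varepsilon)\ge-C\sqrt{\log n}/\delta$ with probability $1-O(1/n)$. On that event, for large $n$,

$$\mathbb P_{\mathbf W,g}\big((\bar{\mathbf X}+\delta\mathbf W,\ \bar\varepsilon+\sqrt\delta\,g)\in\mathcal A,\ \ \|\mathbf W\beta_0\|\le C\sqrt n\big)\ge e^{-\delta n}.\tag{D.1}$$

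A candidate succeeds when $(\bar{\mathbf X}+\delta\mathbf W,\ \bar\varepsilon+\sqrt\delta(g+d))\in\mathcal A$, where

$$d=\frac{\mathbf y-(\bar{\mathbf X}+\delta\mathbf W)\beta_0-\sigma\bar\varepsilon}{\sigma\sqrt\delta}.$$

Outside an exponentially unlikely set of data, $\|d\|^2\le C\delta n$ whenever $\|\mathbf W\beta_0\|\le C\sqrt n$. For fixed $\mathbf W$ and any set $\mathcal D$, the Cauchy–Schwarz inequality gives

$$\mathbb P(g+d\in\mathcal D)\ge e^{-\|d\|^2}\,\mathbb P(g\in\mathcal D)^2 .$$

By (D.1) and Jensen's inequality, each candidate generated from $b$ succeeds with conditional probability at least $e^{-C\delta n}$. The probability that all $\lceil e^{\sqrt\delta n}\rceil$ of them fail is $o(1/n)$. ∎

### D.2 Proof of Lemma 2

Put $\varrho^2=1-8\eta$, and let $Z'$ be a $\varrho$-correlated copy of $Z$. Let $J$ be the first maximizer of $|\langle t_j,Z'\rangle|$. Set $\pi_j=\mathbb P(J=j)$ and $q_j=\mathbb P(J=j\mid Z)$. Since $\mathbb E[Z\mid Z']=\varrho Z'$,

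$$\mathbb E\sum_jq_j\langle t_j,Z\rangle^2=\mathbb E\langle t_J,Z\rangle^2\ge\varrho^2\omega^2 .$$

Gaussian hypercontractivity [13] states that $\|\mathbb E[f(Z')\mid Z]\|_{L^2}\le\|f(Z')\|_{L^{1+\varrho^2}}$. It gives

$$\mathbb Eq_j^2\le\pi_j^{2/(1+\varrho^2)}\le\pi_j^{1+4\eta}.$$

Call $j$ heavy if $\pi_j\ge p^{-1/2}$. There are at most $\sqrt p$ heavy indices, and the sum of $\mathbb Eq_j^2$ over the other indices is at most $p^{-2\eta}$.

Put every heavy index in $S$, with weight $\xi_j=1$. Include each other index independently with probability $p^{-\eta}$, with weight $\xi_j=p^\eta$. Set $\xi_j=0$ off $S$. Then $\mathbb E\xi_j=1$ and $\mathbb E(\sum_jq_j\xi_j-1)^2\le p^{-\eta}$. Moreover,

$$\sum_jq_j\xi_j\langle t_j,Z\rangle^2\le\max_{j\in S}\langle t_j,Z\rangle^2+\|Z\|_T^2\,\Big|\sum_jq_j\xi_j-1\Big| .$$

Taking expectations over $Z$ and $S$ gives $\mathbb E\max_{j\in S}\langle t_j,Z\rangle^2\ge(\varrho^2-Cp^{-\eta/2})\omega^2$. The event $|S|>2p^{1-\eta}$ has probability $o(1)$ and contributes $o(\omega^2)$. Some realization of $S$ therefore has both required properties. ∎

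### D.3 Proof of Lemma 3

**(a)** Draw an $n\times m$ standard Gaussian matrix $\mathbf X_1$, and put $A=\mathbf X_1/((1+\eta)\sqrt n)$. Since $m=o(n)$, we have $\|A\|_{\rm op}\le1$ with probability tending to one.

On that event, multiply the $m$ shifted rows by $A$, multiply $n$ ordinary rows by $(\mathbf I-AA^\top)^{1/2}$, and add the results. The resulting design and noise are standard Gaussian and independent of $\mathbf X_1$. The response contains the additional term $A\theta$. Appending the columns $\mathbf X_1$ gives the required regression.

**(b)** The first two steps use posterior decorrelation and approximate normality of random projections, following the ideas of [16] and [8].

**Step I: choosing $k$.** Consider an infinite sequence of unshifted observations. Let $\bar\beta_j$ and $\Gamma_j$ be the posterior mean and covariance after $j$ of them, and put $\mu=m/n$. The martingale $\bar\beta_j$ is bounded and has orthogonal increments. Hence some $k\in[n,(1+\eta)n]$ satisfies

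$$\mathbb E\|\bar\beta_{k+m}-\bar\beta_k\|^2\le C\mu .$$

Let $D_j=\Gamma_jX_{j+1}(Y_{j+1}-X_{j+1}^\top\bar\beta_j)$. Then

$$\mathbb E\langle\bar\beta_{j+1}-\bar\beta_j,D_j\rangle=\mathbb E\langle\beta_0-\bar\beta_j,D_j\rangle=\mathbb E\|\Gamma_j\|_F^2,\qquad\mathbb E\|D_j\|^2\le C\,\mathbb E\|\Gamma_j\|_F^2 .$$

By Cauchy–Schwarz, $\mathbb E\|\Gamma_j\|_F^2\le C\mu$ for $k\le j<k+m$.

Let $b,b'$ be independent draws of $\beta_0-\bar\beta_k$ from the posterior at time $k+m-1$. Centering them at that time gives

$$\mathbb E|\langle b,b'\rangle|\le\mathbb E\|\Gamma_{k+m-1}\|_F+C\,\mathbb E\|\bar\beta_{k+m-1}-\bar\beta_k\|\le C\sqrt\mu .$$

The statistic $k^{-1}\sum_{i\le k}Y_i^2-\sigma^2$ estimates $\|\beta_0\|^2$ with mean squared error $O(1/n)$. Therefore

$$\mathbb E\,\mathrm{Var}(\|\beta_0-\bar\beta_k\|^2\mid\mathcal F)\le C/n+C\,\mathbb E\|\Gamma_k\|_F\le C\sqrt\mu .$$

With $v=\sigma^2+\mathrm{tr}\,\Gamma_k$, this gives $\mathbb E\big|\sigma^2+\|b\|^2-v\big|\le C\mu^{1/4}$.

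**Step II: the predictive score.** Let $f$ be the conditional density of $w_m$ given $(\mathcal F,\mathbf U,w_1,\dots,w_{m-1})$. It is the density of $X_{k+m}^\top b+\sigma\varepsilon$ with $X_{k+m}$ held fixed. Let $g$ be the $\mathcal N(0,v)$ density. Integrating over $X_{k+m}$,

$$\mathbb E\|f-g\|_2^2=\frac1{\sqrt{2\pi}}\,\mathbb E\Big[\frac1{\sqrt{2\sigma^2+\|b-b'\|^2}}-\frac2{\sqrt{\sigma^2+\|b\|^2+v}}+\frac1{\sqrt{2v}}\Big]\le C\mu^{1/4}.$$

Put $\chi=\sqrt f-\sqrt g$. For any $R>0$,

$$\|\chi\|_2^2\le\|f-g\|_1\le\sqrt{2R}\,\|f-g\|_2+R^{-2}\int x^2(f+g).$$

Taking $R=\mu^{-1/20}$ gives $\mathbb E\|\chi\|_2^2\le C\mu^{1/10}$.

The ratios $f'/f$ and $f''/f$ are conditional expectations of $-\varepsilon/\sigma$ and $(\varepsilon^2-1)/\sigma^2$. Since

$$(\sqrt f)''=\sqrt f\,\{f''/(2f)-(f'/f)^2/4\},$$

Jensen's inequality gives $\|(\sqrt f)''\|_2\le C$. The same bound holds for $g$. Integration by parts then yields $\|\chi'\|_2^2\le\|\chi\|_2\|\chi''\|_2\le C\|\chi\|_2$.

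We also have $\sqrt f\,(f'/f+x/v)=2\chi'+x\chi/v$ and $\int x^2\chi^2\le\|\chi\|_2\{\int x^4(f+g)\}^{1/2}$. Consequently,

$$\mathbb E\int(f'/f+x/v)^2f\le C\mu^{1/20}.\tag{D.2}$$

**Step III: rotational symmetry.** Let $F(w\mid\mathbf U)$ be the density of $w$ given $(\mathcal F,\mathbf U)$, and let $\bar F(w)$ be its average over $\mathbf U$. The measure $Q_w$ has density $F(w\mid\mathbf U)/\bar F(w)$ relative to the standard Gaussian law. For every orthogonal matrix $O$, we have $F(Ow\mid O\mathbf U)=F(w\mid\mathbf U)$. In particular, $\bar F$ is radial.

It follows that the Fisher information of the family $w\mapsto Q_w$ in a unit direction $e\perp w$ is

$$I=\mathbb E\big[\langle e,\nabla_w\log F(w\mid\mathbf U)\rangle^2\mid\mathcal F,w\big],$$

and that $I$ depends only on $\mathcal F$ and $\|w\|$. Sum over an orthonormal basis of $w^\perp$. Adding the radial vector $w/v$ does not change these components. Exchangeability of the rows and (D.2) therefore give

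$$(m-1)\,\mathbb EI\le\mathbb E\|\nabla_w\log F(w\mid\mathbf U)+w/v\|^2=m\,\mathbb E\int(f'/f+x/v)^2f\le Cm\mu^{1/20}.$$

Along a unit-speed great circle, $Q_w$ moves in total variation at speed at most $\sqrt I/2$. The arc from $w$ to $w'$ has length at most $(\pi/2)\|w-w'\|$. This proves (b). ∎
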